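\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\title{Feasibility of Transfer Learning:\\ From Global Tests to Pointwise Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model learned on a source task may fail on a target task, and often there are no target labels to reveal the failure. Two kinds of guarantee address this. A \emph{test} accepts or rejects the target task as a whole (TDS learning). A \emph{pointwise certificate} must handle every target task, and marks the inputs on which the model can be used (PQ learning).
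This paper proves that the two are computationally equivalent for every source distribution, which answers an open question of Klivans, Patel, Stavropoulos and Vasilyan. It gives a black-box procedure that turns a test on $m$ target inputs into a certificate that abstains on at most a fraction $\beta$ of source inputs and uses $O(\beta m+\beta^2m^2)$ target inputs. It then shows that this quadratic cost is optimal. The procedure applies to any model class and any nonnegative loss, with or without label noise. The same method shows that tests can always be made tolerant to small shifts, and that an efficient unlabeled shift test is equivalent to efficient agnostic learning, with abstention, on arbitrary target distributions.
\end{abstract}

\section{Introduction}

Transfer learning reuses a model from a source task on a target task for which data are scarce. Cao, Gu and Guo \cite{CGG} describe it as an input transport, followed by the pretrained model, followed by an output transport. They call it feasible when an optimal pair of transports exists, and they prove existence under compactness assumptions. Their motivation is to decide when and how transfer should be applied. That decision needs more than existence: one has to find out, from the available data and in reasonable time, whether the transferred model is accurate.

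Much of the theory bounds the target loss through a relation between the tasks, such as a discrepancy between input distributions \cite{BD,MMR} or a regular transport map \cite{CGTW}. These relations are in general hard to verify. Two models instead ask the algorithm to certify its own output from unlabeled target inputs, with no assumption on their distribution.

In \emph{PQ learning}, due to Goldwasser, Kalai, Kalai and Montasser \cite{GKKM}, the model may abstain. It must rarely abstain on source inputs, and it must rarely give a wrong answer on target inputs. In \emph{testable learning with distribution shift} (TDS learning), due to Klivans, Stavropoulos and Vasilyan \cite{KSVa}, the algorithm may reject the entire target task, and it is obliged to accept only when there is no shift. So a TDS learner may give up at the first sign of a shift, while a PQ learner has to locate the part of the target task on which transfer works.

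Without assumptions on the source, PQ learning is equivalent to reliable agnostic learning, which appears to be hard even for simple classes \cite{KK}. Efficient algorithms therefore mostly concern a given source distribution, such as a Gaussian, or a given family of sources. In this setting there are many TDS learners \cite{KSVa,KSVb,CKKSV,CKLS}. Pointwise and tolerant guarantees have been derived separately, by methods that depend on polynomial approximations of the model class \cite{GSSV,KSTV}. The closest result to ours is that of Klivans, Patel, Stavropoulos and Vasilyan \cite{KPSV}. They prove that TDS learning implies PQ learning for Boolean classes, provided that the TDS learner works for \emph{all} source distributions. They leave the distribution-specific case as an open question. In related work, Stavropoulos \cite{Sta} connects agnostic TDS learning with multiaccuracy and identity testing.

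\paragraph{Our work.}
This paper answers that question and determines the cost of the reduction in target data.
\begin{itemize}[leftmargin=*]
\item For every source distribution and every nonnegative loss, a TDS learner yields a PQ learner with polynomial overhead, in both the realizable and the agnostic case (Theorem \ref{thm:main}).
\item The reduction uses $O(\beta m+\beta^2m^2)$ target inputs, where $m$ is the number used by the test and $\beta$ is the abstention rate. The term $\beta^2m^2$ is necessary, even with unlimited computation (Proposition \ref{prop:lower}).
\item Every TDS learner with a bounded loss can be made to accept all targets near the source (Corollary \ref{cor:tolerant}).
\item For binary classification, an efficient unlabeled shift test exists if and only if one can efficiently learn \emph{every} labeled target task while abstaining on little source mass (Theorem \ref{thm:labeled}). Such a test also certifies any frozen model (Corollary \ref{cor:frozen}).
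\end{itemize}

The difficulty is that the test is only known to accept the source itself, so it cannot be applied recursively to subpopulations. We leave the source task alone. We add a small amount of target data to the source inputs and thin the mixture until the test accepts it. The thinning rule is the certificate.

This is a dense model argument in the sense of \cite{RTTV,VZ}, and capped multiplicative updates are familiar from \cite{BHK}. The usual hybrid argument would extract from the test a single-input statistic with mean gap of order $1/m$ and variance up to order one. We extract one whose second moment is also of order $1/m$, and this gives the optimal number of target inputs. Theorem \ref{thm:labeled} also draws on the link between learning and refutation \cite{Vad,KL} and on calibrated multiaccuracy \cite{HKRR,GHKRW}.

\section{Mathematical framework of certified transfer}

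Throughout, $C$ denotes a universal constant whose value may change. All spaces are standard Borel, and all functions and suprema are assumed measurable. An arithmetic operation or a draw of a uniform random number takes unit time.

\subsection{Examples of tests}\label{subsec:examples}

\paragraph{Domain adaptation.}
Suppose that the source inputs are Gaussian and that both tasks have the same labeling rule. One can compare the low-order moments of the target inputs with Gaussian moments. For suitable classes, agreement guarantees a small target loss \cite{KSVa,CKKSV}. A failed test exhibits a polynomial whose mean has changed, and this polynomial suggests which inputs to discard.

\paragraph{Rare subpopulations.}
Suppose that a pretrained classifier errs only on a few inputs, which almost never occur in the source. If these inputs are common in the target, a target sample contains repetitions, so it suffices to reject when a repetition occurs. This test fires long before most of the bad inputs have been seen. It says very little about where the model fails, and a general reduction must cope with tests of this kind too.

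\subsection{Mathematical framework}

\subsubsection{Source and target tasks}

The source and target tasks are probability distributions $D_S$ and $D_T$ on $\X\times\Y$, with input marginals $P$ and $Q$. If the input spaces differ, we regard a fixed input transport as part of the target task. For a loss $L\ge0$ and a model $h$, put
\[
\LL_D(h)=\int L(y,h(x))\,D(dx,dy),\qquad \LL_S=\LL_{D_S},\qquad \LL_T=\LL_{D_T}.
\]
Fix a reference class $\CC$ of models. As in \cite{BD}, the compatibility of a task $D$ with the source is measured by
\[
\Lambda(D)=\inf_{c\in\CC}\{\LL_S(c)+\LL_D(c)\}.
\]
We call $D$ \emph{realizable} if $\LL_S(c)=\LL_D(c)=0$ for some $c\in\CC$. Unless stated otherwise, an algorithm sees labeled source examples and unlabeled target inputs.

\subsubsection{Tested and pointwise transfer}

\begin{defn}[Tested procedure]\label{def:tested}
An $(m,\eps,A,\delta)$-tested procedure for $D_S$ draws a fixed number of source examples and receives $m$ unlabeled inputs. It either rejects, or accepts and returns a model $h$. It has two properties.
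\begin{enumerate}
\item \emph{Completeness.} If the inputs are i.i.d.\ from $P$, it accepts with probability at least $3/4$.
\item \emph{Soundness.} For every task $D$, if the inputs are i.i.d.\ from the input marginal of $D$, the probability that it accepts and $\LL_D(h)>\eps+A\Lambda(D)$ is at most $\delta$.
\end{enumerate}
In the realizable version, soundness is required only for realizable $D$.
\end{defn}

\begin{defn}[Pointwise procedure]
A pointwise procedure returns a model $h$ and a selector $s:\X\to\{0,1\}$. Its \emph{abstention rate} is $P(s=0)$, and its \emph{selective loss} is
\[
\LL_T(h;s)=\int s(x)L(y,h(x))\,D_T(dx,dy).
\]
\end{defn}

These are TDS learning and PQ learning for a general loss. The model may have any form, including the form $h(x)=T^Y(x,f_S^*(T^X(x)))$ of \cite{CGG}. In that case the selector becomes part of the output transport $T^Y$, which abstains when $s(x)=0$. Note that $Q(s=0)\le P(s=0)+\TV(P,Q)$, where $\TV(P,Q)=\sup_E|P(E)-Q(E)|$.

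\subsubsection{Three-step filtering procedure}\label{subsec:steps}

A \emph{test} is a map $\tau_\omega:\X^m\to\{0,1\}$ depending on a random seed $\omega$, where the value $1$ means acceptance. For a tested procedure, the seed consists of its coins and its source examples.

To \emph{run} the test on a finite multiset $\Pi$, reject if $\Pi$ has fewer than $m$ points. Otherwise give the points independent uniform priorities, and apply $\tau_\omega$ to the first $m$ points in order of priority. Write $\Poi(\lambda)$ for the Poisson process with finite intensity measure $\lambda$. Fix an integer $M\ge20m$ and define
\[
F(\lambda)=\Pr\big[\text{a run on }\Pi\sim\Poi(M\lambda)\text{ with a fresh seed accepts}\big].
\]
By Chebyshev's inequality, $\Poi(MP)$ has fewer than $m$ points with probability at most $20/361$. Hence a test that accepts $P^m$ with probability at least $3/4$ satisfies
\begin{equation}\label{eq:complete}
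F(P)\ge 2/3.
\end{equation}

Fix $\eta\in(0,1]$, and set $\nu=P+\eta Q$ and $\alpha=1/100$. The procedure maintains a weight $w:\X\to(0,1]$, starting from $w_0\equiv1/(1+\eta)$. One round consists of the following steps, with $\lambda_0=w\nu$ and $\lambda_1=P$.

\paragraph{Step 1. Mixing.}
Draw a seed $\omega$ and a uniform $t\in[0,1]$. Put $\lambda_t=(1-t)\lambda_0+t\lambda_1$ and draw $\Pi\sim\Poi(2M\lambda_t)$.

No densities are needed here. To simulate $\Poi(r\,w\nu)$, draw Poisson numbers of inputs from $P$ and $Q$, with means $r$ and $r\eta$, and keep each input $x$ with probability $w(x)$.

\paragraph{Step 2. Probing.}
Independently for $k=1,\dots,M$, form $\Pi_k$ by keeping each point of $\Pi$ with probability $1/2$. Draw and store priorities for the points of $\Pi_k$ and for one additional point. With these priorities and the seed $\omega$, define $g:\X\to[-1,1]$ by
\[
g(x)=\frac1M\sum_{k=1}^M\Big(\1\{\text{the run on }\Pi_k+x\text{ accepts}\}-\1\{\text{the run on }\Pi_k\text{ accepts}\}\Big).
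\]

\paragraph{Step 3. Reweighting.}
With $z=\alpha g$, replace $w$ by
\begin{equation}\label{eq:update}
w'=\begin{cases}\min\{1,\ w(1+z)\},& t\ge1/2,\\ \min\{1,\ w(1+z+z^2)\},& t<1/2.\end{cases}
\end{equation}

Let $w_j$ be the weight after $j$ rounds. Given a horizon $K$, the filtering procedure returns $w=w_J$, where $J$ is uniform on $\{0,\dots,K-1\}$, together with the selector
\[
s=\1\{w\ge1/8\}.
\]

\section{Feasibility of Pointwise Transfer}

\subsection{From tests to certificates}

The main result is the following.

\begin{thm}\label{thm:main}
Suppose that $D_S$ has an $(m,\eps,A,\delta)$-tested procedure with $\delta\le1/10$, and let $\beta\in(0,1)$. There is a pointwise procedure such that, for every target task, with probability at least $1-10\delta$,
\begin{equation}\label{eq:main}
P(s=0)\le\beta,\qquad
\LL_T(h;s)\le \frac{C\eps}{\beta}+CA\inf_{c\in\CC}\Big\{\frac{\LL_S(c)}{\beta}+\LL_T(c)\Big\}.
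\end{equation}
In the realizable version, \eqref{eq:main} holds for every realizable target task, and the infimum is zero. In expectation the procedure uses
\begin{enumerate}[label=(\roman*)]
\item $O(\beta m+\beta^2m^2)$ unlabeled target inputs;
\item $O(1+\beta m)$ seeds and $O(m+\beta m^2+\beta^{-1}\log(1/\delta))$ further unlabeled source inputs;
\item $O(m^4)$ calls to the tested procedure, and polynomially many other operations.
\end{enumerate}
Evaluating $s$ takes $O(m^2)$ calls, and $h$ is a model returned by one call.
\end{thm}

The procedure sees $D_S$ only through samples. Hence the theorem applies equally to one source, to a family of sources, and to all sources.

For losses in $[0,1]$ there is an easy converse: run a pointwise procedure, estimate $Q(s=0)$ to within $\beta$, and accept if the estimate is at most $2\beta$. With high probability this accepts when $Q=P$, and acceptance implies $\LL_T(h)\le\LL_T(h;s)+3\beta$. In particular, \emph{realizable TDS learning and PQ learning are equivalent up to polynomial overhead, for every class and every source distribution.}

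The proof rests on two lemmas. The first describes the statistic built in Steps 1 and 2.

\begin{lem}\label{lem:probe}
Let $\lambda_0,\lambda_1$ be measures of mass at most $2$. For any test, the pair $(t,g)$ produced by Steps 1 and 2 satisfies
\[
\E\int g\,d(\lambda_1-\lambda_0)=\frac{F(\lambda_1)-F(\lambda_0)}{M},\qquad
\E\int g^2\,d\lambda_t\le\frac3M .
\]
\end{lem}

\begin{proof}
Let $a_\omega(\Pi)\in[0,1]$ be the probability, over the priorities, that a run on $\Pi$ with seed $\omega$ accepts. Put $a=\E_\omega a_\omega$. Then
\[
F(\lambda)=e^{-M\lambda(\X)}\sum_{n\ge0}\frac{M^n}{n!}\int a(\{x_1,\dots,x_n\})\,d\lambda^{\otimes n}.
\]
Since $a$ is bounded, we may differentiate term by term along $\lambda_t$. This gives the perturbation formula (see \cite[Chapter 19]{LP})
\[
\frac{d}{dt}F(\lambda_t)=M\int\E\big[a(\Pi'+x)-a(\Pi')\big]\,(\lambda_1-\lambda_0)(dx),\qquad \Pi'\sim\Poi(M\lambda_t).
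\]
Given $t$, each $\Pi_k$ has law $\Poi(M\lambda_t)$, so the expectation inside the integral equals $\E[g(x)\mid t]$. Integrating over $t$ proves the first claim.

For the second claim, fix $t$ and $\omega$, and put $G(x,\Pi)=\E[g(x)\mid t,\omega,\Pi]$. Given $\Pi$, the value $g(x)$ is an average of $M$ independent variables in $[-1,1]$. Thus
\begin{equation}\label{eq:mc}
\E[g(x)^2\mid t,\omega,\Pi]\le G(x,\Pi)^2+1/M .
\end{equation}
Write $\Pi=\{x_1,\dots,x_N\}$. For uniform $\xi\in\{\pm1\}^N$, let $f(\xi)=a_\omega(\{x_i:\xi_i=1\})$. Then
\[
G(x_i,\Pi-x_i)=\E[f\mid\xi_i=1]-\E[f\mid\xi_i=-1]=2\,\E[f(\xi)\xi_i].
\]
The functions $1,\xi_1,\dots,\xi_N$ are orthonormal and $0\le f\le1$, so Bessel's inequality gives
\[
\sum_{i=1}^NG(x_i,\Pi-x_i)^2\le4\operatorname{Var}(f)\le1 .
\]
The Mecke equation \cite[Chapter 4]{LP} states that $\E\sum_{x\in\Pi}H(x,\Pi-x)=\int\E H(x,\Pi)\,\mu(dx)$ for $\Pi\sim\Poi(\mu)$ and $H\ge0$. With $H=G^2$ and $\mu=2M\lambda_t$, it yields $\E\int G(x,\Pi)^2\,\lambda_t(dx)\le1/(2M)$. Combine this with \eqref{eq:mc} and $\lambda_t(\X)\le2$.
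\end{proof}

The second lemma says that the thinned mixture passes the test and that little source mass is discarded.

\begin{lem}\label{lem:filter}
Assume \eqref{eq:complete}. Let $\theta\in(0,1]$ satisfy $\TV(P,Q)\le\theta$, and take $K=\lceil1200M\eta\theta\rceil$. Then the filtering procedure satisfies
\[
\E F(w\nu)\ge\tfrac12,\qquad \E P(s=0)\le37\eta\theta .
\]
\end{lem}

\begin{proof}
Let $w^*=dP/d\nu\in[0,1]$, and define
\[
\phi(a,b)=a\log(a/b)-a+b\ge0,\qquad \Phi(w)=\int\phi(w^*,w)\,d\nu .
\]

\emph{Initial value.} We have $\Phi(w_0)=\KL\big(P\,\|\,(P+\eta Q)/(1+\eta)\big)$. Write $P=(1-\theta_0)R+\theta_0P'$ and $Q=(1-\theta_0)R+\theta_0Q'$, where $\theta_0=\TV(P,Q)$ and $R,P',Q'$ are probability measures. Joint convexity of relative entropy gives
\begin{equation}\label{eq:init}
\Phi(w_0)\le\theta_0\,\KL\Big(P'\,\Big\|\,\frac{P'+\eta Q'}{1+\eta}\Big)\le\theta_0\log(1+\eta)\le\eta\theta .
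\end{equation}

\emph{One round.} For $u>0$ we have $\phi(a,bu)-\phi(a,b)=-a\log u+b(u-1)$. For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2$ and $\log(1+z+z^2)\ge z$. So the change in $\phi$ is at most $-(a-b)z+az^2$ when $u=1+z$, and at most $-(a-b)z+bz^2$ when $u=1+z+z^2$. Capping at $1$ cannot increase $\phi$, because $\phi(a,\cdot)$ is increasing on $[a,\infty)$ and $a\le1$. In both cases of \eqref{eq:update}, therefore,
\[
\phi(w^*,w')\le\phi(w^*,w)-(w^*-w)z+2\big(tw^*+(1-t)w\big)z^2 .
\]
The function $tw^*+(1-t)w$ is the density of $\lambda_t$ with respect to $\nu$. Integrating and applying Lemma \ref{lem:probe}, we get
\begin{equation}\label{eq:drift}
\E[\Phi(w')\mid w]\le\Phi(w)-\frac{\alpha}{M}\big(F(P)-F(w\nu)-6\alpha\big).
\end{equation}

\emph{Acceptance.} Sum \eqref{eq:drift} over $K$ rounds, and use $\Phi\ge0$ and \eqref{eq:init}. This gives
\[
F(P)-\E F(w_J\nu)\le\frac{M\eta\theta}{\alpha K}+6\alpha\le\frac1{12}+\frac1{12}.
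\]
The first claim follows from \eqref{eq:complete}.

\emph{Abstention.} By \eqref{eq:complete}, the bracket in \eqref{eq:drift} is at least $-1/3-1/12$. For $j\le K-1$ we have $j\alpha/M\le12\eta\theta$, and so $\E\Phi(w_j)\le6\eta\theta$. The set $\{s=0\}$ is contained in $E_1\cup E_2$, where
\[
E_1=\{w<1/8,\ w^*\ge1/4\},\qquad E_2=\{w^*<1/4\}.
\]
On $E_1$ the ratio $r=w/w^*$ is below $1/2$. There $\phi(w^*,w)=w^*(r-1-\log r)\ge w^*/6$, so $P(E_1)\le6\Phi(w)$. For $E_2$,
\[
4P(E_2)\le\nu(E_2)\le P(E_2)+\eta\big(P(E_2)+\theta\big),
\]
so $P(E_2)\le\eta\theta/2$. Altogether $\E P(s=0)\le36\eta\theta+\eta\theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $M=20m$, $\eta=\beta/600$, $\theta=1$, and $K$ as in Lemma \ref{lem:filter}. A \emph{trial} has three parts.
\begin{enumerate}
\item Compute $(w,s)$ by the filtering procedure.
\item Make a final run of the tested procedure on a fresh $\Poi(Mw\nu)$, with a fresh seed.
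\item Estimate $P(s=0)$ from $C\beta^{-1}\log(1/\delta)$ fresh source inputs.
\end{enumerate}
The trial succeeds if the final run accepts, returning $h$, and the estimate is at most $\beta/2$. Perform independent trials until one succeeds, and return its pair $(h,s)$.

\emph{Number of trials.} By Lemma \ref{lem:filter}, the final run accepts with probability at least $1/2$. By Markov's inequality, $P(s=0)\le148\eta\le\beta/4$ with probability at least $3/4$. When both events occur, a Chernoff bound shows that the trial succeeds with probability at least $1-\delta$. So each trial succeeds with probability at least $1/5$, and the expected number of trials is at most $5$.

\emph{Correctness.} Condition on $w$. Put $Z=\int w\,d\nu\le2$ and consider the task
\[
D'(dx,dy)=Z^{-1}w(x)\,(D_S+\eta D_T)(dx,dy).
\]
If $D_T$ is realizable, so is $D'$. Whenever the final run has enough points, its $m$ inputs are i.i.d.\ from the input marginal of $D'$ and are independent of its seed. By soundness, except with probability $\delta$, acceptance implies $\LL_{D'}(h)\le\eps+A\Lambda(D')$. Since $w\ge s/8$, we then have, for every $c\in\CC$,
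\[
\frac\eta8\,\LL_T(h;s)\le Z\LL_{D'}(h)\le Z\eps+A\big(Z\LL_S(c)+Z\LL_{D'}(c)\big)\le2\eps+A\big(3\LL_S(c)+\eta\LL_T(c)\big).
\]
That is,
\begin{equation}\label{eq:loss}
\LL_T(h;s)\le\frac{16\eps}{\eta}+8A\inf_{c\in\CC}\Big\{\frac{3\LL_S(c)}{\eta}+\LL_T(c)\Big\}.
\end{equation}
By a Chernoff bound, a selector with $P(s=0)>\beta$ passes part 3 with probability at most $\delta$. So a given trial succeeds while violating \eqref{eq:main} with probability at most $2\delta$. Summing over the trials performed bounds the total failure probability by $10\delta$.

\emph{Cost.} A round uses one seed and, in expectation, at most $2M\eta$ target inputs and $2M$ source inputs. A trial has fewer than $K=O(1+\beta m)$ rounds and one final run, which proves (i) and (ii). Evaluating a weight at one point takes at most $2MK$ calls. A trial evaluates weights at $O(MK)$ points in expectation. This proves (iii) and the claim about $s$.
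\end{proof}

\subsection{Optimality of the quadratic cost}

The second example of Section \ref{subsec:examples} shows that (i) cannot be improved. Let $\X=\{1,\dots,N\}$, let $P$ be uniform, and let $\CC$ consist of the $\{0,1\}$-valued functions with at most $k$ ones. Use the $0$--$1$ loss and realizable tasks.

\begin{prop}\label{prop:lower}
\begin{enumerate}[label=(\alph*)]
\item Let $\eps\in(0,1)$ and $m=\lceil100\sqrt k/\eps\rceil$. If $N\ge2m^2$, there is a realizable tested procedure with $m$ inputs, accuracy $\eps$ and $\delta=1/100$.
\item Suppose that a pointwise procedure uses, in expectation, at most $n_S$ source examples and at most $k/100$ target inputs. If $N\ge300n_S$, then for some realizable pair of tasks it achieves both $P(s=0)\le1/10$ and $\LL_T(h;s)\le1/10$ with probability less than $9/10$.
\end{enumerate}
\end{prop}

To compare with Theorem \ref{thm:main}, let $\beta\le1/10$ and take $\eps=\beta/(10C)$, with $C$ as in \eqref{eq:main}. Then $\beta^2m^2$ is of order $k$. Any reduction with the guarantee \eqref{eq:main} whose source sample size does not grow with $N$ must therefore use $\Omega(\beta^2m^2)$ target inputs.

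\begin{proof}[Proof of Proposition \ref{prop:lower}]
(a) Reject if two inputs coincide, and otherwise return $h\equiv0$. Under $P$, a repetition has probability at most $m^2/(2N)\le1/4$. Let $c$ be the labeling function and suppose that $Q(c=1)>\eps$. By a Chernoff bound, at least $50\sqrt k$ inputs fall in $\{c=1\}$, except with probability $e^{-12}$. By Maclaurin's inequality, $\ell$ independent draws from a distribution on $k$ points are distinct with probability at most $e^{-\ell(\ell-1)/(2k)}$. Hence the procedure accepts with probability less than $1/100$.

(b) Suppose that the procedure succeeds with probability at least $9/10$ on every pair of tasks. Then $\E P(s=1)\ge0.81$ and $\E\LL_T(h;s)\le0.19$ on every pair.

Draw, all independently, uniform points $u_1,\dots,u_k,X\in\X$, a uniform index $I\le k$, and fair bits $(B_x)_{x\in\X}$. In instance $0$, a target input is $u_i$ for a uniform index $i$, and $c(x)=B_x\1\{x\in\{u_1,\dots,u_k\}\}$. Instance $1$ is defined in the same way after replacing $u_I$ by $X$.

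Run the procedure on both instances with the same coins, source inputs and target indices. The two runs agree unless run $0$ draws the index $I$, or a source input in $\{u_I,X\}$. Run $0$ is independent of $(I,X)$, and each new source input is uniform and independent of everything before it. So the runs disagree with probability at most $1/100+2n_S/N$.

Given everything seen in run $0$, the bit $B_x$ is still fair for each $x$ that was not a source input. Hence the output $(h_0,s_0)$ of that run satisfies
\[
\Pr[s_0(X)=1,\ h_0(X)\ne B_X]\ge\tfrac12\,(0.81-n_S/N).
\]
In instance $1$, the point $X$ is distributed as a fresh target input and its label is $B_X$. The expected selective loss there is at least $0.405-0.01-3n_S/N>0.19$, a contradiction.
\end{proof}

\subsection{Discussion}

We now apply the reduction to existing learners, to small shifts, to labeled target data and to frozen models.

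\paragraph{Feasibility of domain adaptation.}
Theorem \ref{thm:main} does not look inside the test, so it preserves favorable dependence on the dimension. For example, let $P$ be the standard Gaussian on $\mathbb R^d$, and let $\CC$ be the class of intersections of $k$ homogeneous halfspaces. Assume that each label has source probability at least $\eps$. Then \cite{KSVb} gives a realizable TDS learner with accuracy $\eps$ and running time $2^{(k/\eps)^{O(1)}}\mathrm{poly}(d)$. Calling it with accuracy $\eps^2/C$ gives a PQ learner whose abstention rate and selective loss are at most $\eps$, with a running time of the same form. Since the loss is arbitrary, the reduction also applies to regression, the setting of the neural network learners in \cite{CKLS}.

\paragraph{Feasibility under small shifts.}
Definition \ref{def:tested} allows a procedure to reject any $Q\ne P$, however close to $P$. Tolerant procedures were built for particular classes in \cite{GSSV}. They exist whenever tested procedures do.

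\begin{coro}\label{cor:tolerant}
Let $0\le L\le1$, $\delta\le1/14$ and $\theta\in(0,1]$. An $(m,\eps,A,\delta)$-tested procedure yields, with polynomial overhead, a procedure with the following properties. It accepts with probability at least $3/4$ whenever $\TV(P,Q)\le\theta$. For every target task, except with probability $14\delta$, acceptance implies
\[
\LL_T(h)\le C\big(\theta+\eps+A\Lambda(D_T)\big).
\]
It uses $O(m+\theta m^2+\eps^{-1}\log(1/\delta))$ target inputs in expectation.
\end{coro}

\begin{proof}
Perform trials as in Theorem \ref{thm:main}, with $\eta=1$ and the given $\theta$. In part 3, estimate $Q(s=0)$ from $C\eps^{-1}\log(1/\delta)$ target inputs instead, and require the estimate to be at most $300(\theta+\eps)$. Reject after seven unsuccessful trials.

If $\TV(P,Q)\le\theta$, then with probability at least $1/4$ the final run accepts and $Q(s=0)\le149\theta$. So each trial succeeds with probability at least $1/5$, and $(4/5)^7<1/4$.

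The proof of \eqref{eq:loss} did not use the bound on $\TV(P,Q)$. For every $Q$, except with probability $2\delta$ per trial, success therefore implies both \eqref{eq:loss} and $Q(s=0)\le600(\theta+\eps)$. Finally, $\LL_T(h)\le\LL_T(h;s)+Q(s=0)$. The cost is counted as before, with $K=O(1+\theta m)$.
\end{proof}

\paragraph{Feasibility with target labels.}
Suppose now that labeled target examples are available, and that only inputs are drawn from the source. The target labels need not be related to any source labels. The question is whether an algorithm designed for inputs from $P$ can be transferred to an arbitrary target task.

Let $\Y=\{\pm1\}$, use the $0$--$1$ loss, and put $\mathrm{opt}=\inf_{c\in\CC}\LL_T(c)$. We allow randomized selectors $w:\X\to[0,1]$, with $\LL_T(h;w)$ defined as before.

\begin{thm}\label{thm:labeled}
For any $P$ and any $\CC\subset\{\pm1\}^{\X}$, the following four problems reduce to one another. The reductions have polynomial expected overhead and call the given algorithm at accuracy $\mathrm{poly}(\eps)$. In (b)--(d), the guarantees are required with probability $1-\delta$ for any prescribed $\delta$.
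\begin{enumerate}[label=(\alph*)]
\item \emph{Shift testing.} From unlabeled inputs, and with probability at least $3/4$, accept if $Q=P$ and reject if $\sup_{c\in\CC}|\E_Qc-\E_Pc|>\eps$.
\item \emph{Testable agnostic learning \cite{RV}.} Accept if $Q=P$. Whenever accepting, return $h$ with $\LL_T(h)\le\mathrm{opt}+\eps$.
\item \emph{Tolerant testable learning.} Given $\theta\ge0$, accept if $\TV(P,Q)\le\theta$. Whenever accepting, return $h$ with $\LL_T(h)\le\mathrm{opt}+\theta+\eps$.
\item \emph{Pointwise agnostic learning.} For every target task, return $(h,w)$ with $\E_P(1-w)\le\eps$ and $\LL_T(h;w)\le\inf_{c\in\CC}\LL_T(c;w)+\eps$.
\end{enumerate}
\end{thm}

The link between (a) and (b) is in the spirit of \cite{KL,GKK}, and (c) was solved for classes with sandwiching polynomials in \cite{GSSV,KSTV}. The main implication here is from (a) to (d).

\begin{proof}[Proof of Theorem \ref{thm:labeled}]
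Let $U$ be the uniform distribution on $\{\pm1\}$. We rescale $\eps$ and $\delta$ by constants without comment.

\emph{(d) implies (c).} Estimate $\E_Q(1-w)$ to within $\eps$, and accept if the estimate is at most $\theta+2\eps$. This accepts when $\TV(P,Q)\le\theta$. On acceptance,
\[
\LL_T(h)\le\LL_T(h;w)+\E_Q(1-w)\le\mathrm{opt}+\theta+4\eps.
\]

\emph{(c) implies (b).} Take $\theta=0$.

\emph{(b) implies (a).} Form a task by drawing $Y\sim U$, and then $X\sim Q$ if $Y=1$ and $X\sim P$ otherwise. Form a second task by negating its labels. Run (b) on both with accuracy $\eps/16$, and estimate the losses of the returned models to within $\eps/32$. Accept if both runs accept and both estimates are at least $1/2-\eps/8$. If $Q=P$, both tasks equal $P\otimes U$, and we accept. If $\sup_c|\E_Qc-\E_Pc|>\eps$, one of the tasks has $\mathrm{opt}<1/2-\eps/4$, and we reject.

\emph{(a) implies (d).} We first build a \emph{refuter} of any accuracy $\zeta$. This is a test on labeled examples which accepts $P\otimes U$ with probability at least $3/4$, and which accepts with probability at most $\delta$ whenever $\sup_c\E[Yc(X)]>\zeta$.

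The refuter estimates $\E Y$ to within $\zeta/3$, and rejects if the estimate exceeds $\zeta/3$ in absolute value. On a second batch it applies (a), at accuracy $\zeta/3$ and amplified by majority vote, to the inputs of each label. It rejects if either test rejects or if a label has too few examples. If none of these steps errs, it accepts $P\otimes U$, and acceptance implies $\E[Yc(X)]\le|\E Y|+\zeta/3\le\zeta$ for all $c$.

Take a refuter of accuracy $\zeta=\eps^3/8$, with sample size $m$, and let $F$ now refer to it. Set
\[
\eta=\eps^2,\qquad M=\max\{20m,\lceil8\eps^{-6}\rceil\},\qquad K=\lceil2400M\eta\rceil,\qquad b=\frac{\alpha}{\eta\eps^2M}.
\]
Besides $w$, we maintain a score $p:\X\to[-1,1]$, initially zero. Let $\sgn0=1$, and write $\E_T$ for expectation under $D_T$. Let $D_p$ be the law of $(X,Y')$, where $(X,Y)\sim D_T$ and $Y'\in\{\pm1\}$ has conditional mean $(Y-p(X))/4$. Define
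\begin{gather*}
\mu_0=w\,(P\otimes U+\eta D_p),\qquad \mu_1=(w\nu)\otimes U,\\
\Psi(p)=\eta\,\E_T(Y-p)^2,\qquad \kappa=\E_T[w(Y-p)\sgn p].
\end{gather*}
Each value of $Y'$ has conditional probability at least $1/4$, so $\mu_0\ge\mu_1/2$. Each round computes the following two updates from the current pair $(w,p)$.

The weight is updated as in Section \ref{subsec:steps}, using the test that attaches independent fair labels to its inputs and calls the refuter. By \eqref{eq:drift},
\begin{equation}\label{eq:drift-w}
\E[\Phi(w')\mid w,p]\le\Phi(w)-\frac\alpha M\big(F(P\otimes U)-F(\mu_1)-6\alpha\big).
\end{equation}

To update the score, apply Steps 1 and 2 on $\X\times\{\pm1\}$ to the measures $\mu_0,\mu_1$. With the resulting $g$, put $v(x)=w(x)\big(g(x,-1)-g(x,1)\big)$. From the definitions,
\[
\int g\,d(\mu_1-\mu_0)=\frac\eta8\,\E_T[(Y-p)v],\qquad
\eta\,\E_Tv^2\le4\int g^2\,d\mu_1\le8\int g^2\,d\mu_t .
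\]
One fresh target example gives an unbiased estimate $\hat\kappa\in[-2,2]$ of $\kappa$. Put
\[
\Delta=\frac{\alpha}{16}\,v+b\,\hat\kappa\,w\sgn p,
\]
and let $p'$ be $p+\Delta$ clipped to $[-1,1]$. Clipping does not increase $\Psi$, so
\[
\Psi(p')\le\Psi(p)-2\eta\,\E_T[(Y-p)\Delta]+\eta\,\E_T\Delta^2.
\]
By Lemma \ref{lem:probe}, the conditional expectation of $2\eta\,\E_T[(Y-p)\Delta]$ is $\frac\alpha M\big(F(\mu_1)-F(\mu_0)\big)+2\eta b\kappa^2$. That of $\eta\,\E_T\Delta^2$ is at most
\[
2\Big(\frac{\alpha}{16}\Big)^2\frac{24}{M}+8\eta b^2\le\frac{2\alpha^2}{M}.
\]
Adding \eqref{eq:drift-w}, we find that $V=\Phi+\Psi$ satisfies
\[
\E[V'\mid w,p]\le V-\frac\alpha M\Big(F(P\otimes U)-F(\mu_0)+\frac{2\kappa^2}{\eps^2}-8\alpha\Big).
\]
Initially $V\le2\eta$. Also $8\alpha\le1/12$ and $F(P\otimes U)\ge2/3$. Summing as in Lemma \ref{lem:filter}, a uniformly chosen iterate among the first $K$ satisfies $\E[F(P\otimes U)-F(\mu_0)+2\kappa^2/\eps^2]\le1/6$ and $\E V\le12\eta$. Consequently
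\[
\E F(\mu_0)\ge1/2,\qquad \E\kappa^2\le\eps^2/4,\qquad \E\Phi\le12\eta .
\]
We have $\phi(w^*,w)\ge(w^*-w)^2/2$, since both arguments are at most $1$. Also $\int(1-w^*)\,d\nu=\eta$ and $\nu(\X)\le2$. By Cauchy--Schwarz,
\[
\E_P(1-w)\le\eta+\int|w^*-w|\,d\nu\le\eta+2\sqrt\Phi ,
\]
and the right side has expectation at most $8\eps$.

Now make a final run of the refuter on a fresh $\Poi(M\mu_0)$. By Markov's inequality, with probability at least $1/2-1/8-1/16$, it accepts, $\E_P(1-w)\le64\eps$ and $|\kappa|\le2\eps$. Estimate the last two quantities to within $\eps$. Repeat the whole trial until the refuter accepts and the estimates are at most $65\eps$ and $3\eps$ in absolute value. The expected number of trials is $O(1)$.

Except with probability $O(\delta)$, the resulting pair has $\E_P(1-w)\le66\eps$ and $|\kappa|\le4\eps$, and
\[
\frac\eta4\,\E_T[w(Y-p)c]=\int y\,c(x)\,d\mu_0\le2\zeta=\frac{\eta\eps}{4}\qquad\text{for all }c\in\CC .
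\]
Hence, with $h=\sgn p$,
\[
\E_T[wYc]\le\E_T[w|p|]+\eps=\E_T[wYh]-\kappa+\eps\le\E_T[wYh]+5\eps .
\]
This says that $\LL_T(h;w)\le\LL_T(c;w)+5\eps/2$ for all $c\in\CC$.
\end{proof}

\paragraph{Feasibility with a frozen model.}
A pretrained classifier may be far too large to lie in a class that can be tested. This does not matter, provided that the \emph{labels} are well explained by such a class.

\begin{coro}\label{cor:frozen}
Suppose that one of the problems in Theorem \ref{thm:labeled} has an efficient algorithm. Let $h:\X\to\{\pm1\}$ be any fixed model, given as a black box. From unlabeled source and target inputs one can efficiently compute a selector such that, with probability at least $1-10\delta$,
\[
P(s=0)\le\beta,\qquad \LL_T(h;s)\le\frac C\beta\big(\LL_S(h)+\Lambda(D_T)+\eps\big).
\]
\end{coro}

\begin{proof}
Given inputs from a distribution $Q'$, generate labeled examples as follows. With probability $1/2$, take a source input $x$ with label $h(x)$. Otherwise take a given input $x$ with label $-h(x)$. Apply the refuter of accuracy $\eps$, and return $h$ if it accepts.

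If $Q'=P$, the examples have law $P\otimes U$. In general $\E[Yc(X)]=Q'(h\ne c)-P(h\ne c)$. So, except with probability $\delta$, acceptance implies that for every $c\in\CC$ and every task $D$ with input marginal $Q'$,
\[
\LL_D(h)\le Q'(h\ne c)+\LL_D(c)\le\LL_S(h)+\eps+\LL_S(c)+\LL_D(c).
\]
This is a tested procedure with accuracy $\LL_S(h)+\eps$ and $A=1$. Apply Theorem \ref{thm:main}, whose procedure does not need to know the accuracy.
\end{proof}

\section{Conclusion}

This paper shows that, for any source distribution, an efficient method for testing whether transfer is safe also locates the inputs on which it is safe. The price in target data is quadratic, and this price is necessary in general. The results are reductions and do not supply a test where none is known. We have not optimized the running time or the number of labeled source examples, and their optimal orders remain open.

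\end{document}
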